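\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ncoh}{n_{\mathrm{coh}}}
\newcommand{\nker}{n_{\mathrm{ker}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Detecting quantum capacity at any block length]{The Singh--Datta test for positive quantum capacity can first succeed at any block length}
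\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh and Datta introduced a perturbative test which certifies that a channel has positive quantum capacity by comparing the kernels of the output and environment states of a pure input. They asked for channels on which the test fails up to a given number of copies and succeeds from then on. For every $N$, we construct a channel with input dimension $4$ and output dimension $14$ on which the test first succeeds at exactly $N$ copies. On fewer copies, the coherent information of this channel is exactly zero. More generally, for any $1\leq N\leq N'\leq\infty$, there is a channel with input dimension $8$ whose coherent information first becomes positive at $N$ copies, while the test first succeeds at $N'$ copies. The first construction extends to input dimension $d^2$, where the coherent information jumps from zero to at least $c_N\log d$ at the $N$th copy. The constant $c_N>0$ is very small but does not depend on $d$. Our main tool is a dimension-independent lower bound on the entropy that a pair of measurements leaves in a quantum reference system.
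\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

The quantum capacity of a channel $\Phi$ is the best rate at which many independent uses of $\Phi$ can carry qubits with vanishing error. The coding theorem of Lloyd, Shor and Devetak \cite{Llo97,Sho02,Dev05} expresses it as
\begin{equation}\label{eq:capacity}
\Q(\Phi)=\sup_{n\geq1}\frac{\Q^{(1)}(\Phi^{\otimes n})}{n},
\end{equation}
where the coherent information is
\[
\Q^{(1)}(\Phi):=\max_\rho I_c(\rho;\Phi),\qquad I_c(\rho;\Phi):=S[\Phi(\rho)]-S[\Phi_c(\rho)].
\]
Here $S$ is the von Neumann entropy and $\Phi_c$ is a complementary channel. Coherent information is superadditive \cite{DSS98,SY08}, so even the question of whether $\Q(\Phi)>0$ involves all the tensor powers of $\Phi$.

Singh and Datta \cite{SD22a} gave an algebraic sufficient condition for positivity, which is closely related to the log-singularity method of Siddhu \cite{Sid21}. For a pure input state $\psi$, let $K_\psi$ and $K_\psi^c$ project onto $\ker\Phi(\psi)$ and $\ker\Phi_c(\psi)$. For another input state $\sigma$, define the \emph{kernel gap}
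\begin{equation}\label{eq:gap}
\Delta(\psi,\sigma;\Phi):=\Tr[K_\psi\Phi(\sigma)]-\Tr[K^c_\psi\Phi_c(\sigma)].
\end{equation}
If this gap is positive for some $\psi$ and $\sigma$, then $\Q^{(1)}(\Phi)>0$. We say in this case that the \emph{kernel test succeeds} on $\Phi$. A channel with zero capacity must fail the test on each of its tensor powers, which gives an infinite sequence of necessary conditions for zero capacity \cite[Theorem 3.9]{SD22a}. Accordingly, we attach two block lengths to every channel:
\begin{align*}
\ncoh(\Phi)&:=\inf\{n\geq 1:\Q^{(1)}(\Phi^{\otimes n})>0\},\\
\nker(\Phi)&:=\inf\{n\geq 1:\text{the kernel test succeeds on }\Phi^{\otimes n}\},
\end{align*}
with $\inf\emptyset=\infty$. Once either property holds, it holds for all larger $n$. The theorem of Singh and Datta says that
\begin{equation}\label{eq:order}
\ncoh(\Phi)\leq\nker(\Phi).
\end{equation}

All the positive capacities in \cite{SD22a} are detected with one copy. The third open problem in \cite[Section 5]{SD22a} asks for channels which satisfy the necessary condition for all $n\leq m$ and violate it for $n>m$, that is, channels with $\nker=m+1$. Singh and Datta suggest that such channels could help to explain superadditivity. Failure of the test does not by itself force the coherent information to vanish, so the strongest answer would be a channel with $\ncoh=\nker=m+1$. Our main result provides one for every $m$, without increasing the dimensions. It also shows that \eqref{eq:order} is the only relation between the two block lengths. The following statement summarizes Theorems~\ref{thm:main} and~\ref{thm:pairs}.

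\begin{theorem}\label{thm:intro}
Let $N\geq1$ be an integer.
\begin{itemize}
\item For every $d\geq2$, there is an explicit channel $\Phi$ with input dimension $d^2$ and output dimension $d^2+3d+4^{d-1}$ such that $\ncoh(\Phi)=\nker(\Phi)=N$ and
\[
\Q(\Phi)\geq\frac1N\Q^{(1)}(\Phi^{\otimes N})\geq 3\cdot 2^{-10N^2}\log d .
\]
For $d=2$, the input and output dimensions are $4$ and $14$.
\item For every $N'\in\{N,N+1,\ldots\}\cup\{\infty\}$, there is a channel $\Psi$ with input dimension $8$ and output dimension $28$ such that $\ncoh(\Psi)=N$ and $\nker(\Psi)=N'$.
\end{itemize}
\end{theorem}

The two-qubit channel is easy to describe. Most of the time, it delivers one of its two input qubits, chosen by a fair coin. Occasionally it delivers only the outcome of a Pauli measurement on one qubit. With a small probability, which depends on $N$, it delivers both qubits. The receiver is told which event took place.

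Let us compare Theorem~\ref{thm:intro} with earlier work. Cubitt, Elkouss, Matthews, Ozols, P\'erez-Garc\'ia and Strelchuk \cite{CEM15} proved that $\ncoh$ takes arbitrarily large finite values, and Wu and Wang \cite{WW25} simplified their construction. The dimensions of those channels grow with the block length. If such growth is allowed, every exact value of $\ncoh$ follows by grouping copies, because $\ncoh(\Phi^{\otimes k})=\lceil\ncoh(\Phi)/k\rceil$. Recently, Bhalerao, Lami, Leditzky, Leung, Mele, Smith and Tomamichel \cite[Theorem 3]{BLL26} showed that $\ncoh$ takes arbitrarily large finite values already on qubit depolarizing channels. Their dimensions are smaller than ours. However, their theorem does not say which values occur, and the kernel test fails on every tensor power of these channels; see Lemma~\ref{lem:blind}. Quantitative bounds which exclude positive coherent information on short blocks near a threshold also appear in \cite{Tim26}. Shirokov \cite{Shi15} obtained unbounded block lengths with a four-dimensional input for the zero-error quantum capacity, and Smith and Smolin \cite{SS09} found superadditivity of order $\log d$ for two channel uses.

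To our knowledge, three features of Theorem~\ref{thm:intro} are new. Every level of the Singh--Datta sequence of conditions is strictly stronger than the preceding one. Every value of $\ncoh$ occurs in one fixed pair of dimensions. Finally, at any prescribed block length, the coherent information can jump from exactly zero to an amount proportional to the number of input qubits.

The main ingredient of the proof is an entropy inequality for two measurements (Proposition~\ref{prop:entropy}). It shows that the event in which every copy of our channel is measured costs a definite fraction of the input entropy, whatever the input may be. We then give a code for which this is the only event that costs anything. The use of an all-bad event to suppress short blocks comes from \cite{CEM15}, where the event is an erasure. The division of the input into a key and a shield follows \cite{HHHO05,SY08}, and our code uses the secret-sharing property of GHZ states \cite{HBB99}.

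The same estimates have the following consequences.
\begin{itemize}
\item There is a fixed anti-degradable channel which acquires positive capacity when noiseless transmission is announced with any probability $0<r\leq 1/8$. Both block lengths are then of order $\log(1/r)$; see Corollary~\ref{cor:segment}.
\item For a uniformly random channel with input dimension $4$ and output dimension $14$, each finite value of $\ncoh$ has positive probability; see Corollary~\ref{cor:random}.
\item Positivity of the coherent information of a product of different channels can be made to follow any threshold rule with positive integer weights; see Corollary~\ref{cor:weights}.
\end{itemize}

We stress that the channel in Theorem~\ref{thm:intro} depends on $N$, and that our lower bound on its capacity is tiny when $d$ is fixed. Our aim is to locate the first useful block length exactly, and we have not optimized the constants.

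\section{Prerequisites}\label{sec:prereq}

All systems are finite-dimensional, logarithms are to base two, and $\M{d}$ denotes the $d\times d$ complex matrices. We write $\psi=\proj{\psi}$ for a pure state, $H$ for the Shannon entropy and $h$ for the binary entropy. We refer to \cite{Wat18} for the standard properties of channels and entropies.

If $R$ purifies the input $\rho$ of a channel $\Phi$ with output system $B$, then $I_c(\rho;\Phi)=-S(R|B)$. The Araki--Lieb and data processing inequalities give
\begin{equation}\label{eq:basic}
|I_c(\rho;\Phi)|\leq S(\rho)\qquad\text{and}\qquad I_c(\rho;\mathcal N\circ\Phi)\leq I_c(\rho;\Phi)
\end{equation}
for every channel $\mathcal N$. We call $\mathcal N\circ\Phi$ a \emph{post-processing} of $\Phi$. Pure inputs have zero coherent information, so $\Q^{(1)}(\Phi)\geq0$.

A channel is \emph{anti-degradable} if it is a post-processing of its complement. By \eqref{eq:basic}, such a channel has $I_c(\rho;\Phi)\leq0$ for all $\rho$. Tensor products of anti-degradable channels are anti-degradable. A channel which outputs only the result of a measurement is entanglement-breaking, and hence anti-degradable \cite{CRS08}.

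Given channels $\Phi_i$ with a common input and probabilities $p_i$, their \emph{flagged mixture} is
\[
\bigoplus_i p_i\Phi_i:\ X\longmapsto\bigoplus_i p_i\Phi_i(X).
\]
Its complement is the flagged mixture of the complements. Both outputs are block diagonal with the same weights, so
\begin{equation}\label{eq:flag}
I_c\Big(\rho;\bigoplus_i p_i\Phi_i\Big)=\sum_ip_iI_c(\rho;\Phi_i),\qquad
\Delta\Big(\psi,\sigma;\bigoplus_i p_i\Phi_i\Big)=\sum_ip_i\Delta(\psi,\sigma;\Phi_i).
\end{equation}
A tensor product of flagged mixtures is again a flagged mixture. Its components, which we call \emph{patterns}, are obtained by choosing one branch independently from each factor.

We use the theorem of Singh and Datta in the following form.

\begin{lemma}[{\cite[Theorem 3.2 and Section 6.2]{SD22a}}]\label{lem:SD}
For every channel $\Phi$, pure input $\psi$ and input state $\sigma$, as $\epsilon\downarrow0$,
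\[
I_c\big((1-\epsilon)\psi+\epsilon\sigma;\Phi\big)=\Delta(\psi,\sigma;\Phi)\,\epsilon\log(1/\epsilon)+O(\epsilon).
\]
\end{lemma}

Their proof shows that the derivative of the left side is $\Delta(\psi,\sigma;\Phi)\log(1/\epsilon)$ plus a bounded function, and the lemma follows by integration. For the identity channel, the left side is the input entropy and the gap is $1-\bra\psi\sigma\ket\psi$. Comparing the two expansions shows that, for every real $a$,
\begin{equation}\label{eq:transfer}
I_c(\rho;\Phi)\leq aS(\rho)\ \text{ for all }\rho\quad\Longrightarrow\quad
\Delta(\psi,\sigma;\Phi)\leq a\,(1-\bra\psi\sigma\ket\psi)\ \text{ for all }\psi,\sigma.
\end{equation}

\begin{remark}\label{rem:pad}
Feeding a fixed pure state into an additional tensor factor changes neither the coherent information nor the kernel gap. Thus positive coherent information and success of the kernel test both persist when more channels are added.
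\end{remark}

The next lemma describes a situation in which the test is blind. It extends the argument given for anti-degradable channels in \cite[Lemma 3.10]{SD22a}.

\begin{lemma}\label{lem:blind}
Let $\mathcal D$ be a channel with a positive definite Choi matrix and let $\Lambda$ be anti-degradable. Then $\Delta(\psi,\sigma;\mathcal D\otimes\Lambda)\leq0$ for all $\psi$ and $\sigma$. In particular, $\nker(\mathcal D)=\infty$.
\end{lemma}
\begin{proof}
See the Methods section~\ref{meth:blind}.
\end{proof}

\section{Main results}\label{sec:main}

Fix $d\geq2$. The input of our channels consists of two registers $F$ and $G$, each with standard basis $\ket0,\ldots,\ket{d-1}$. Let
\[
\mathcal U:=\Big\{\ket u=\sum_{j=0}^{d-1}u_j\ket j\ :\ u_0=1,\ \ u_1,\ldots,u_{d-1}\in\{1,-1,\mathrm i,-\mathrm i\}\Big\},
\]
and let $\E_u$ denote the uniform average over these $4^{d-1}$ unnormalized vectors. The functions $u\mapsto u_j\bar u_l$, for ordered pairs $j\neq l$, are distinct nontrivial characters of $\mathbb Z_4^{d-1}$. They are therefore orthonormal and have mean zero. In particular $\E_u\proj u=\one$, so the operators $\proj u/|\mathcal U|$ form a measurement. We use four elementary channels on $F\otimes G$:
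\begin{itemize}
\item $\Pi_F$ delivers $F$ and discards $G$.
\item $\Pi_G$ delivers $G$ and discards $F$.
\item $\cZ$ measures $F$ in the standard basis and delivers only the outcome $Z$.
\item $\cY$ measures $G$ with $\{\proj u/|\mathcal U|\}_{u\in\mathcal U}$ and delivers only the outcome $Y$.
\end{itemize}
When $d=2$, the channel $\cY$ measures one of the two off-diagonal Pauli matrices, chosen uniformly, and reports the choice and the result. For $0<q\leq1/8$ and $0\leq r\leq1/8$, define
\begin{equation}\label{eq:channel}
\begin{split}
\Lambda_q&:=(\tfrac12-q)\Pi_F\ \oplus\ (\tfrac12-q)\Pi_G\ \oplus\ q\cZ\ \oplus\ q\cY,\\
\Phi_{q,r}&:=r\id\ \oplus\ (1-r)\Lambda_q .
\end{split}
\end{equation}
The channel $\Phi_{q,r}$ has input dimension $d^2$ and output dimension $d^2+3d+4^{d-1}$. Our analysis of $n$ copies has three steps.
\begin{itemize}
\item Every input loses a fraction of order at least $q^n$ of its entropy in the patterns where all copies are measured. It gains a fraction at most $nr$ from the identity branch.
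\item There is a code which loses a fraction at most $q^n$ and gains a fraction of order $r$.
\item The constants in these estimates depend only on $n$. For small $q$, there is therefore room to place $r$ between the scales $q^N$ and $q^{N-1}$.
\end{itemize}

The first step rests on the following inequality. The state in it is allowed to be mixed, which lets us apply it to one copy after another.

\begin{proposition}\label{prop:entropy}
For every $d\geq 2$, every system $R$ and every state on $R\otimes F\otimes G$, the outcomes of $\cZ$ and $\cY$ satisfy
\[
S(R|Z)+S(R|Y)\geq\frac{S(R)}{73}.
\]
\end{proposition}
\begin{proof}
See the Methods sections~\ref{meth:qubit} and~\ref{meth:general}.
\end{proof}

\begin{lemma}\label{lem:loss}
For all $q_1,\ldots,q_n\in(0,1/8]$ and every input state $\rho$,
\[
I_c(\rho;\Lambda_{q_1}\otimes\cdots\otimes\Lambda_{q_n})\leq-S(\rho)\prod_{i=1}^n\frac{q_i}{73}.
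\]
\end{lemma}
\begin{proof}
The channels $\Pi_F$ and $\Pi_G$ are complementary. Hence $\Sigma=\frac12\Pi_F\oplus\frac12\Pi_G$ agrees with its complement after exchanging the flags, and is anti-degradable. Write $\Lambda_q=(1-2q)\Sigma\oplus q\cZ\oplus q\cY$. Every pattern of $\Sigma$, $\cZ$ and $\cY$ is anti-degradable, so it has nonpositive coherent information. Keeping only the patterns without $\Sigma$ in \eqref{eq:flag}, we get
\begin{equation}\label{eq:allmeasured}
I_c\Big(\rho;\bigotimes_i\Lambda_{q_i}\Big)\leq-\Big(\prod_iq_i\Big)T_n,\qquad
T_k:=\sum_{M_1,\ldots,M_k}S(R|M_1\ldots M_k).
\end{equation}
Here $R$ purifies $\rho$, and $M_i$ ranges over the two outcome registers $Z_i$ and $Y_i$ of the $i$th copy.

Fix the measurements on the first $k-1$ copies and condition on their outcomes. Apply Proposition~\ref{prop:entropy} to the conditional state of $R$ and the $k$th input, and average over the outcomes. This yields
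\[
S(R|M_1\ldots M_{k-1}Z_k)+S(R|M_1\ldots M_{k-1}Y_k)\geq\tfrac1{73}S(R|M_1\ldots M_{k-1}).
\]
Summing over the choices of measurements gives $T_k\geq T_{k-1}/73$. Since $T_0=S(\rho)$, the lemma follows from \eqref{eq:allmeasured}.
\end{proof}

For the second step, let $\zeta=e^{2\pi\mathrm i/d}$. On $n$ copies of the input, define the orthonormal vectors
\begin{equation}\label{eq:code}
\ket{\psi_k}:=\ket k^{\otimes n}_{F_1\ldots F_n}\otimes\frac1{\sqrt d}\sum_{j=0}^{d-1}\zeta^{jk}\ket j^{\otimes n}_{G_1\ldots G_n},\qquad k=0,\ldots,d-1.
\end{equation}
The label $k$ is stored twice. It is repeated in each register $F_i$, and it is shared among the registers $G_i$ as the phase of a GHZ state.

\begin{proposition}\label{prop:bounds}
Let $\Phi=\Phi_{q_1,r_1}\otimes\cdots\otimes\Phi_{q_n,r_n}$, with $0<q_i\leq1/8$ and $0\leq r_i\leq1/8$.
\begin{enumerate}
\item[(i)] Every input state satisfies
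\[
I_c(\rho;\Phi)\leq\Big(\sum_ir_i-\prod_i\frac{q_i}{84}\Big)S(\rho).
\]
\item[(ii)] Put $g=4^{1-n}\sum_ir_i-\prod_iq_i$. For every probability vector $\pi$,
\[
I_c\Big(\sum_k\pi_k\psi_k;\Phi\Big)\geq gH(\pi).
\]
Moreover, $\Delta(\psi_0,\psi_1;\Phi)\geq g$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Expand each factor into the two branches $\id$ and $\Lambda_{q_i}$. The patterns which contain an identity have total probability at most $\sum_ir_i$, and each has coherent information at most $S(\rho)$. The remaining pattern has probability at least $(7/8)^n$ and is covered by Lemma~\ref{lem:loss}. The claim follows because $73\cdot\frac87<84$.

(ii) Expand each factor into all five branches, and put $\rho=\sum_k\pi_k\psi_k$. For a pattern $\mathcal N$, the states $\mathcal N(\psi_k)$ and $\mathcal N_c(\psi_k)$ have equal entropies. Therefore
\[
I_c(\rho;\mathcal N)=\chi(\mathcal N)-\chi(\mathcal N_c),\qquad
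\chi(\mathcal N):=S[\mathcal N(\rho)]-\sum_k\pi_kS[\mathcal N(\psi_k)].
\]
Each of these Holevo quantities lies in $[0,H(\pi)]$. It equals $H(\pi)$ when the outputs have mutually orthogonal supports, and it vanishes when the outputs coincide.

We claim that the states $\mathcal N(\psi_k)$ are mutually orthogonal for every pattern except $\cY^{\otimes n}$. If some factor is $\id$, $\Pi_F$ or $\cZ$, the receiver reads $k$ from the output of that factor. Otherwise all factors are $\Pi_G$ or $\cY$, and some number $t\geq1$ of them are $\Pi_G$. Given the outcomes $u^{(i)}$ on the measured copies, the receiver holds the vector
\[
\frac1{\sqrt d}\sum_{j=0}^{d-1}\zeta^{jk}c_j\ket j^{\otimes t},\qquad c_j=\prod_i\overline{u^{(i)}_j}.
\]
The numbers $c_j$ have modulus one and do not depend on $k$. Hence, for each fixed list of outcomes, these vectors are orthogonal for different $k$. This proves the claim. It follows that $I_c(\rho;\mathcal N)\geq0$ whenever $\mathcal N\neq\cY^{\otimes n}$.

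The exceptional pattern $\cY^{\otimes n}$ has probability at most $\prod_iq_i$ and coherent information at least $-H(\pi)$.

Now consider the pattern with $\id$ at position $i$ and $\Pi_F$ everywhere else. The environment receives exactly the registers $G_l$ with $l\neq i$. Their state is $\frac1d\sum_j\proj j^{\otimes(n-1)}$, whatever the value of $k$. This pattern therefore has coherent information $H(\pi)$. Its probability is at least $4^{1-n}r_i$, since $(1-r_l)(\frac12-q_l)\geq\frac{21}{64}>\frac14$.

Averaging over the patterns with \eqref{eq:flag} gives $I_c(\rho;\Phi)\geq gH(\pi)$. To obtain the bound on the gap, take $\pi=(1-\epsilon,\epsilon,0,\ldots,0)$, divide by $\epsilon\log(1/\epsilon)$, and let $\epsilon\downarrow0$ in Lemma~\ref{lem:SD}.
\end{proof}

We can now choose the parameters.

\begin{theorem}\label{thm:main}
Let $N\geq1$, $0<q\leq2^{-10N}$ and $r=(4q)^N$. For every $d\geq2$, the channel $\Phi=\Phi_{q,r}$ has the following properties.
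\begin{itemize}
\item $\Q^{(1)}(\Phi^{\otimes n})=0$ for $1\leq n<N$.
\item The vectors \eqref{eq:code} on $N$ copies satisfy $\Delta(\psi_0,\psi_1;\Phi^{\otimes N})\geq(4N-1)q^N$.
\item $\Q^{(1)}(\Phi^{\otimes N})\geq(4N-1)q^N\log d$, and hence $\Q(\Phi)\geq3q^N\log d$.
\end{itemize}
In particular, $\ncoh(\Phi)=\nker(\Phi)=N$.
\end{theorem}
\begin{proof}
Let $1\leq n<N$. Since $n\cdot336^n\leq672^n\leq2^{10(N-1)}$, we have
\begin{equation}\label{eq:slack}
nr\leq n(4q)^{n+1}=4q\cdot n\cdot336^n\Big(\frac q{84}\Big)^n\leq2^{-8}\Big(\frac q{84}\Big)^n.
\end{equation}
Proposition~\ref{prop:bounds}(i) now shows that every input of $\Phi^{\otimes n}$ has nonpositive coherent information.

For $n=N$, the constant in Proposition~\ref{prop:bounds}(ii) is
\[
g=4^{1-N}N(4q)^N-q^N=(4N-1)q^N.
\]
This gives the second assertion. The third follows by taking $\pi$ uniform and using \eqref{eq:capacity}. Finally, \eqref{eq:order} gives $N\leq\ncoh(\Phi)\leq\nker(\Phi)\leq N$.
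\end{proof}

\begin{remark}
The measurements in \eqref{eq:channel} cannot be replaced by erasures. Whenever erasure is at least as likely as noiseless transmission, these two branches together form an anti-degradable channel. The whole mixture would then be anti-degradable and have zero capacity. A measurement is milder: the code \eqref{eq:code} keeps its label readable when any $n-1$ of its $n$ copies are measured.
\end{remark}

To separate the two block lengths, we add a little depolarizing noise to the identity branch. This hardly changes the coherent information, but Lemma~\ref{lem:blind} shows that it hides the branch from the kernel test. We then offer the sender a second channel, whose identity branch is exact but much rarer.

\begin{theorem}\label{thm:pairs}
Let $N,N'\in\{1,2,\ldots\}\cup\{\infty\}$. There exists a channel $\Psi$ with $\ncoh(\Psi)=N$ and $\nker(\Psi)=N'$ if and only if $N\leq N'$. In that case one can take $\Psi:\M8\to\M{28}$.
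\end{theorem}
\begin{proof}
Necessity is \eqref{eq:order}. If $N=N'=\infty$, any channel with a constant output will do. Suppose therefore that $N$ is finite, and let $d=2$. Set
\[
(q,r')=\begin{cases}\big(2^{-10N'},\,(4\cdot2^{-10N'})^{N'}\big)&\text{if }N'<\infty,\\ \big(2^{-10N},\,0\big)&\text{if }N'=\infty,\end{cases}
\qquad r=(4q)^N\geq r'.
\]
For $0<\eta<1$, let $\mathcal D_\eta(X)=(1-\eta)X+\eta\Tr(X)\one/4$, and define two channels $\M4\to\M{14}$ by
\[
\Theta_0:=r\mathcal D_\eta\oplus(1-r)\Lambda_q,\qquad\Theta_1:=\Phi_{q,r'}.
\]
Both are post-processings of $\Phi_{q,r}$. To obtain $\Theta_0$, apply $\mathcal D_\eta$ in the identity branch. To obtain $\Theta_1$, apply $\Lambda_q$ in that branch with probability $1-r'/r$, and update the flag. By Theorem~\ref{thm:main} and continuity of the entropy, we can fix $\eta>0$ so small that $\Q^{(1)}(\Theta_0^{\otimes N})>0$.

Let $\Psi$ be the direct sum of these channels in the sense of \cite{FW07}:
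\[
\Psi\begin{pmatrix}X_{00}&X_{01}\\X_{10}&X_{11}\end{pmatrix}:=\Theta_0(X_{00})\oplus\Theta_1(X_{11}).
\]
The direct sum of the two Stinespring isometries shows that $\Psi_c$ has the same form, with each $\Theta_i$ replaced by its complement. For $s\in\{0,1\}^n$, let $\Theta_s=\Theta_{s_1}\otimes\cdots\otimes\Theta_{s_n}$, and let $E_s$ project onto the corresponding input block of $\Psi^{\otimes n}$. Write $\rho_s$, $\psi_s$ and $\sigma_s$ for normalized compressions to that block. Omitting terms of weight zero, we have
\begin{align}
I_c(\rho;\Psi^{\otimes n})&=\sum_s\Tr(E_s\rho)\,I_c(\rho_s;\Theta_s),\label{eq:sumI}\\
\Delta(\psi,\sigma;\Psi^{\otimes n})&=\sum_{s:\,E_s\ket\psi\neq0}\Tr(E_s\sigma)\,\Delta(\psi_s,\sigma_s;\Theta_s).\label{eq:sumD}
\end{align}
A block with $E_s\ket\psi=0$ is absent from \eqref{eq:sumD} because it contributes $\Tr(E_s\sigma)$ to both terms of \eqref{eq:gap}.

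Each $\Theta_s$ is a post-processing of $\Phi_{q,r}^{\otimes n}$. By Theorem~\ref{thm:main}, every term in \eqref{eq:sumI} is thus nonpositive when $n<N$. For $n=N$, the block $s=0\cdots0$ has positive coherent information. Hence $\ncoh(\Psi)=N$.

Next let $n<N'$ and fix $s\in\{0,1\}^n$. Take a pure input $\psi$ and an input $\sigma$ of $\Theta_s$, and put $\tau=1-\bra\psi\sigma\ket\psi$. Expand $\Theta_s$ into patterns of $\id$, $\mathcal D_\eta$ and $\Lambda_q$. There are three kinds.
\begin{itemize}
\item Patterns containing $\id$ have total probability at most $nr'$. By \eqref{eq:basic} and \eqref{eq:transfer}, each has gap at most $\tau$.
\item The pattern $\Lambda_q^{\otimes n}$ has probability at least $(7/8)^n$. By Lemma~\ref{lem:loss} and \eqref{eq:transfer}, its gap is at most $-(q/73)^n\tau$.
\item Every other pattern is, up to the order of its factors, $\mathcal D_\eta^{\otimes k}\otimes\Lambda_q^{\otimes(n-k)}$ with $k\geq1$. The channel $\mathcal D_\eta^{\otimes k}$ has a positive definite Choi matrix. The channel $\Lambda_q$ is anti-degradable, being a flagged mixture of the anti-degradable channels $\Sigma$, $\cZ$ and $\cY$. By Lemma~\ref{lem:blind}, the gap is nonpositive.
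\end{itemize}
Consequently,
\[
\Delta(\psi,\sigma;\Theta_s)\leq\big(nr'-(q/84)^n\big)\tau\leq0.
\]
The last inequality is \eqref{eq:slack} for $N'$ when $N'$ is finite, and is immediate when $r'=0$. By \eqref{eq:sumD}, the test fails on $\Psi^{\otimes n}$ for all $n<N'$. If $N'$ is finite, Theorem~\ref{thm:main} shows that it succeeds on $N'$ copies, with inputs in the block $s=1\cdots1$. Hence $\nker(\Psi)=N'$.
\end{proof}

\section{Applications}

\subsection{Incomplete erasure channels}

Channels of the form $r\id\oplus(1-r)\Lambda$ are called incomplete erasure channels. Siddhu \cite{Sid21} found many zero capacity channels $\Lambda$ for which one copy of this mixture has positive coherent information for every $r>0$. For $\Lambda=\Lambda_{1/8}$, an arbitrarily small $r$ again produces capacity. However, the number of copies needed to see it diverges, and we can determine its order.

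\begin{corollary}\label{cor:segment}
Let $d\geq2$, $0<r\leq1/8$ and $\Phi=r\id\oplus(1-r)\Lambda_{1/8}$. Then
\[
\tfrac1{11}\log(1/r)<\ncoh(\Phi)\leq\nker(\Phi)\leq\lceil\log(1/r)\rceil
\qquad\text{and}\qquad\Q(\Phi)\geq\tfrac38r^3\log d.
\]
\end{corollary}
\begin{proof}
If $\Q^{(1)}(\Phi^{\otimes n})>0$, then Proposition~\ref{prop:bounds}(i) gives $nr>672^{-n}$. Hence $1/r<1344^n<2^{11n}$, which is the lower bound. For $n=\lceil\log(1/r)\rceil$, we have $r/2<2^{-n}\leq r$. Proposition~\ref{prop:bounds}(ii) then applies with
\[
g=4^{1-n}nr-8^{-n}\geq(4n-1)8^{-n}\geq\tfrac38nr^3.
\]
This proves the remaining assertions.
\end{proof}

Taking $r=2^{-11m}$ gives zero coherent information on $m$ copies and capacity at least $\frac38\,2^{-33m}\log d$. Thus the quadratic exponent in Theorem~\ref{thm:intro} becomes linear if the first useful block length is prescribed only up to a constant factor.

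\subsection{Random channels}

For a Haar random Stinespring isometry whose output is larger than its environment, a single copy almost surely has positive coherent information \cite{SD22b}. The situation is different for the normalized Lebesgue measure on the convex body of all channels with given input and output spaces.

\begin{corollary}\label{cor:random}
For every integer $N\geq1$, the channels $\M4\to\M{14}$ with $\ncoh=N$ and $\nker=\infty$ contain a nonempty open subset of the set of all such channels. In particular, they have positive Lebesgue probability.
\end{corollary}
\begin{proof}
Take $\Phi=\Phi_{q,r}$ from Theorem~\ref{thm:main} with $d=2$. For $\delta>0$, consider the channels $(1-\delta)\Phi+\delta\Gamma$, where $\Gamma:\M4\to\M{14}$ is an arbitrary channel. Each is a post-processing of $\Phi_{q,\tilde r}$ with $\tilde r=\delta+(1-\delta)r$: in the identity branch, apply $\Gamma$ with probability $\delta/\tilde r$.

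By \eqref{eq:slack}, for small $\delta$ we still have $\tilde r\leq1/8$ and $n\tilde r<(q/84)^n$ for all $1\leq n<N$. All these channels therefore have zero coherent information on fewer than $N$ copies. They converge to $\Phi$ uniformly in $\Gamma$ as $\delta\to0$. For small $\delta$, they consequently all have positive coherent information on $N$ copies.

This family is a scaled copy of the whole convex body of channels, so it has nonempty interior. Its interior points have positive definite Choi matrices, and Lemma~\ref{lem:blind} gives $\nker=\infty$ for them.
\end{proof}

\subsection{Products of different channels}

In Proposition~\ref{prop:bounds}, the loss is governed by the product of the parameters $q_i$. This allows different channels to contribute different amounts towards a common threshold.

\begin{corollary}\label{cor:weights}
Let $w_1,\ldots,w_k$ and $W$ be positive integers. There are channels $\Phi_1,\ldots,\Phi_k:\M4\to\M{14}$ such that the following are equivalent for all nonnegative integers $n_1,\ldots,n_k$, not all zero:
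\begin{itemize}
\item $\sum_jn_jw_j\geq W$;
\item $\Q^{(1)}\big(\bigotimes_j\Phi_j^{\otimes n_j}\big)>0$;
\item the kernel test succeeds on $\bigotimes_j\Phi_j^{\otimes n_j}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let $d=2$ and $t=2^{-20W}$. Take $\Phi_j=\Phi_{q_j,r}$ with $q_j=t^{w_j}$ and $r=t^{W-1/2}$. A product of total weight at most $W-1$ has fewer than $W$ factors. For such a product, the coefficient in Proposition~\ref{prop:bounds}(i) is at most
\[
Wt^{W-1/2}-84^{-W}t^{W-1}<0.
\]
Its coherent information is therefore zero, and the test fails.

A product of total weight at least $W$ has a subproduct with at most $W$ factors and weight at least $W$. For that subproduct, Proposition~\ref{prop:bounds}(ii) holds with $g\geq4^{1-W}t^{W-1/2}-t^W>0$. Remark~\ref{rem:pad} completes the proof.
\end{proof}

\section{Discussion}

We have shown that the sequence of necessary conditions for zero capacity found by Singh and Datta becomes strictly stronger at every step, already for channels $\M4\to\M{14}$ (Theorem~\ref{thm:main}). On our channels, the test is as efficient as a full optimization of the coherent information, since both first succeed at the same block length. In general the test can lag behind by any amount, even when it eventually succeeds (Theorem~\ref{thm:pairs}). In particular, among the channels which the test detects, the number of copies it needs cannot be bounded in terms of the input dimension, the output dimension and $\ncoh$.

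Several questions remain.
\begin{itemize}
\item Does every value of $\ncoh=\nker$ occur with a qubit or a qutrit input?
\item Along the segment of Corollary~\ref{cor:segment}, do the two block lengths agree, and do they pass through every large integer? Our exact result requires $q$ to decrease with $N$.
\item Is it decidable whether $\nker(\Phi)<\infty$ for a channel with a rational Choi matrix?
\item Can the factor $2^{-10N^2}$ in Theorem~\ref{thm:intro} be replaced by an inverse polynomial in $N$, at least for large $d$?
\end{itemize}

\section{Methods}

\subsection{The entropy inequality for a qubit reference}\label{meth:qubit}

For a positive semidefinite matrix $\sigma$, let $s(\sigma):=(\Tr\sigma)\,S(\sigma/\Tr\sigma)$, with $s(0)=0$. This function is nonnegative and homogeneous of degree one, and it depends only on the nonzero eigenvalues of $\sigma$. Concavity of the entropy gives $s(\sigma+\sigma')\geq s(\sigma)+s(\sigma')$. In particular, $s$ is monotone in the positive semidefinite order.

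For a positive semidefinite operator $\omega$ on $R\otimes F\otimes G$, put
\[
\omega_z:=\Tr_{FG}[\omega(\one\otimes\proj z\otimes\one)],\qquad
\omega^u:=\Tr_{FG}[\omega(\one\otimes\one\otimes\proj u)],
\]
and define
\[
f(\omega):=\sum_zs(\omega_z)+\E_u\,s(\omega^u).
\]
The function $f$ is homogeneous of degree one. For a state, it equals $S(R|Z)+S(R|Y)$.

\begin{lemma}\label{lem:qubit}
If $R$ is a qubit, then $f(\omega)\geq S(\omega_R)/36$ for every state $\omega$.
\end{lemma}
\begin{proof}
There is nothing to prove if $\omega_R$ is pure. Otherwise,
\[
\tilde\omega:=(2\omega_R)^{-1/2}\,\omega\,(2\omega_R)^{-1/2}
\]
is a state with $\tilde\omega_R=\one/2$. Write $\langle\,\cdot\,\rangle$ for expectations in $\tilde\omega$. Let $P=(P_1,P_2,P_3)$ be the Pauli matrices on $R$, so that $\langle P_k\rangle=0$. Define vectors in $\mathbb R^3$ and their total lengths by
\[
a_z:=\langle P\otimes\proj z\otimes\one\rangle,\quad b_u:=\langle P\otimes\one\otimes\proj u\rangle,\qquad
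\alpha:=\sum_z|a_z|,\quad\beta:=\E_u|b_u|.
\]
The smaller eigenvalue of $\tilde\omega_z$ is $\frac12(\Tr\tilde\omega_z-|a_z|)\geq0$, and similarly for $\tilde\omega^u$. Conjugating by $(2\omega_R)^{1/2}$ gives
\[
\omega_z\geq(\Tr\tilde\omega_z-|a_z|)\,\omega_R,\qquad\omega^u\geq(\Tr\tilde\omega^u-|b_u|)\,\omega_R.
\]
Since $\sum_z\Tr\tilde\omega_z=\E_u\Tr\tilde\omega^u=1$, we have $\alpha,\beta\leq1$. Monotonicity of $s$ also yields
\begin{equation}\label{eq:alphabeta}
f(\omega)\geq(2-\alpha-\beta)\,S(\omega_R).
\end{equation}

We next show that $\alpha$ and $\beta$ cannot both be close to one. The argument uses the familiar trade-off between anticommuting observables; see, for example, \cite{WW08}. Choose unit vectors $v_z,m_u\in\mathbb R^3$ with $v_z\cdot a_z=|a_z|$ and $m_u\cdot b_u=|b_u|$. The operator
\[
J:=\sum_z(v_z\cdot P)\otimes\proj z\otimes\one
\]
is a Hermitian unitary with $\langle J\rangle=\alpha$.

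On $G$, define the Hermitian matrices $B_k:=\E_u[m_{u,k}(\proj u-\one)]$ for $k=1,2,3$. Their diagonals vanish, and their off-diagonal entries are $\E_u[m_{u,k}u_j\bar u_l]$. The functions $u_j\bar u_l$ are orthonormal, so Bessel's inequality bounds the Hilbert--Schmidt norms:
\[
\sum_k\|B_k\|_2^2\leq\E_u|m_u|^2=1.
\]
Let $C_k$ be $B_k$ shifted by the multiple of the identity which centres its spectrum at zero. Its operator norm is
\[
\|C_k\|=\tfrac12\big(\lambda_{\max}(B_k)-\lambda_{\min}(B_k)\big)\leq\|B_k\|_2/\sqrt2,
\]
so $\sum_k\|C_k\|^2\leq1/2$. Put $O:=\sum_kP_k\otimes\one\otimes C_k$. Shifts of $C_k$ by multiples of the identity do not affect $\langle O\rangle$, because $\langle P_k\rangle=0$. Hence
\[
\langle O\rangle=\E_u[m_u\cdot b_u]=\beta,\qquad\|O\|\leq\sum_k\|C_k\|\leq\sqrt{3/2}.
\]

Split $O=O_++O_-$, where $O_\pm=\frac12(O\pm JOJ)$. For a unit vector $v$, we have $P_k+(v\cdot P)P_k(v\cdot P)=2v_k(v\cdot P)$. Therefore
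\[
O_+=\sum_z(v_z\cdot P)\otimes\proj z\otimes\Big(\sum_kv_{z,k}C_k\Big),
\]
and the Cauchy--Schwarz inequality gives $\|O_+\|\leq1/\sqrt2$. In terms of the projections $J_\pm=\frac12(\one\pm J)$, the other part is $O_-=J_+OJ_-+J_-OJ_+$. Another use of Cauchy--Schwarz gives
\[
|\langle O_-\rangle|\leq2\|O\|\sqrt{\langle J_+\rangle\langle J_-\rangle}=\|O\|\sqrt{1-\alpha^2}\leq\sqrt{3(1-\alpha)}.
\]
Writing $x=1-\alpha$, we have shown that $\beta\leq1/\sqrt2+\sqrt{3x}$.

If $x\geq1/36$, then $2-\alpha-\beta\geq x\geq1/36$. If $x<1/36$, we use the fact that $x-\sqrt{3x}$ decreases on $[0,3/4]$ to obtain
\[
2-\alpha-\beta\geq1-\frac1{\sqrt2}+x-\sqrt{3x}\geq\frac1{36}+\Big(1-\frac1{\sqrt2}-\frac1{\sqrt{12}}\Big)>\frac1{36}.
\]
In both cases the lemma follows from \eqref{eq:alphabeta}.
\end{proof}

\subsection{Arbitrary references and the proof of Proposition~\ref{prop:entropy}}\label{meth:general}

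We first prove a bound which is effective when the reference has large entropy.

\begin{lemma}\label{lem:large}
For every system $R$ and every state $\omega$, we have $f(\omega)\geq S(\omega_R)-1$.
\end{lemma}
\begin{proof}
The two measurements act on different registers, so they can be performed together. Let $p_z$ be the probability of $Z=z$, and let $\gamma_z$ be the conditional state of $G$. Given $Z=z$, the outcome $Y$ has density $\phi_z(u)=\bra u\gamma_z\ket u$ with respect to the uniform distribution on $\mathcal U$. Orthonormality gives
\[
\E_u\phi_z=1,\qquad\E_u\phi_z^2=1+\sum_{j\neq l}|(\gamma_z)_{jl}|^2\leq2.
\]
The mutual information is at most the average relative entropy of these conditional distributions to the uniform one. By Jensen's inequality,
\[
I(Y:Z)\leq\sum_zp_z\,\E_u[\phi_z\log\phi_z]\leq\sum_zp_z\log\E_u\phi_z^2\leq1.
\]
Since $Y$ and $Z$ are classical, $S(R|YZ)\geq0$. Hence
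\[
S(R|Y)\geq I(R:Z|Y)=I(RY:Z)-I(Y:Z)\geq I(R:Z)-1=S(R)-S(R|Z)-1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $L_j$ be operators from $R$ to another system, with $\sum_jL_j^\dagger L_j\leq\one$. For $\sigma\geq0$, the matrices $L_j\sigma L_j^\dagger$ and $\sqrt\sigma L_j^\dagger L_j\sqrt\sigma$ have the same nonzero eigenvalues. The sum of the latter matrices is at most $\sigma$. Superadditivity and monotonicity therefore give $s(\sigma)\geq\sum_js(L_j\sigma L_j^\dagger)$. Applying this to each $\omega_z$ and each $\omega^u$, we obtain
\begin{equation}\label{eq:filter}
f(\omega)\geq\sum_jf(L_j\omega L_j^\dagger).
\end{equation}

The proposition is trivial if $S(R)=0$. If $S(R)\geq2$, Lemma~\ref{lem:large} gives $f(\omega)\geq S(R)/2$. Assume now that $0<S(R)<2$. The largest eigenvalue of $\omega_R$ is at least $2^{-S(R)}>1/4$. In an eigenbasis we can thus write
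\[
\omega_R=(1-\epsilon)\proj0+\epsilon\sum_{j\geq1}\pi_j\proj j,\qquad0<\epsilon<\tfrac34,
\]
where $\pi$ is a probability vector. Then $S(R)=h(\epsilon)+\epsilon H(\pi)$. We bound the two terms by two applications of \eqref{eq:filter}.

First take $L_j=\sqrt{\pi_j}\proj0+\ket1\bra j$ for $j\geq1$, regarded as maps from $R$ to a qubit. They satisfy $\sum_jL_j^\dagger L_j=\one$ and $L_j\omega_RL_j^\dagger=\pi_j\operatorname{diag}(1-\epsilon,\epsilon)$. Lemma~\ref{lem:qubit} and homogeneity give
\begin{equation}\label{eq:first}
f(\omega)\geq h(\epsilon)/36.
\end{equation}
Next take the single operator $L=\one-\proj0$. The operator $L\omega L^\dagger$ has trace $\epsilon$, and its normalized marginal on $R$ has entropy $H(\pi)$. Lemma~\ref{lem:large} gives
\begin{equation}\label{eq:second}
f(\omega)\geq\epsilon\,(H(\pi)-1).
\end{equation}
Finally, $h$ is concave with $h(0)=0$ and $h(3/4)>3/4$, so $\epsilon\leq h(\epsilon)$. Combining this with \eqref{eq:first} and \eqref{eq:second}, we conclude that
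\[
S(R)=h(\epsilon)+\epsilon H(\pi)\leq h(\epsilon)+\epsilon+f(\omega)\leq2h(\epsilon)+f(\omega)\leq73f(\omega).\qedhere
\]
\end{proof}

\subsection{Full Choi rank and the proof of Lemma~\ref{lem:blind}}\label{meth:blind}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Write $\psi_2$ and $\sigma_2$ for the marginals on the input of $\Lambda$, and let $K$ project onto $\ker\Lambda(\psi_2)$. The Choi matrix of $\mathcal D$ is positive definite, so the map $X\mapsto\mathcal D(X)-\delta\Tr(X)\one$ is completely positive for some $\delta>0$. It follows that
\[
(\mathcal D\otimes\Lambda)(\psi)\geq\delta\,\one\otimes\Lambda(\psi_2).
\]
Thus $K_\psi\leq\one\otimes K$, and
\begin{equation}\label{eq:blind1}
\Tr[K_\psi(\mathcal D\otimes\Lambda)(\sigma)]\leq\Tr[K\Lambda(\sigma_2)].
\end{equation}

Write $\Lambda=\mathcal N\circ\Lambda_c$ for a channel $\mathcal N$, and put $M=\one\otimes\mathcal N^*(K)$, where $\mathcal N^*$ is the adjoint map. Then $0\leq M\leq\one$, and every input state $\sigma$ satisfies
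\begin{equation}\label{eq:blind2}
\Tr[M(\mathcal D_c\otimes\Lambda_c)(\sigma)]=\Tr[K\Lambda(\sigma_2)].
\end{equation}
For $\sigma=\psi$, the right side vanishes. Hence $M$ is supported in the kernel of $(\mathcal D_c\otimes\Lambda_c)(\psi)$, and so $M\leq K_\psi^c$. Together with \eqref{eq:blind1} and \eqref{eq:blind2}, this proves that the gap is nonpositive.

For the last assertion, apply the result to $\mathcal D^{\otimes n}$, whose Choi matrix is again positive definite, and let $\Lambda$ be the trivial channel on a one-dimensional system.
\end{proof}

\end{document}
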